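# A Short Proof of the Outlier Sensitivity of Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gather, Hilker and Becker (1998) showed that one receding outlier can drive the smallest canonical correlation between the true directions and their Sliced Inverse Regression (SIR) estimates to zero. They assume a lower bound on a Gram determinant, a non-collinearity condition on two means and, in their proof, that the good points do not lie in a hyperplane. We derive their theorem from the normalization of the estimates alone, by comparing two quadratic forms and taking a determinant. The argument removes the non-collinearity condition and gives a rate. We also give a short proof of their breakdown bounds for the robust procedure DAME, under their assumptions of equal slices, general position, a standardization that does not break down and, for implosion, separated slice centres.

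*AMS Subject Classifications:* Primary 62F35; secondary 62H12.
*Key words:* Dimension reduction; Outliers; Canonical correlations; Breakdown point.

## 1 Introduction

Nonparametric regression with many explanatory variables becomes feasible when the response depends on only a few linear combinations of them. Li (1991) expresses this by the model

$$y=g(\beta_1'x,\dots,\beta_K'x,\varepsilon).$$

Here $x$ is a random vector in $\mathbb R^d$ with positive definite covariance matrix $\Sigma$, the function $g$ is unknown, and $\varepsilon$ is an error term. The linearly independent vectors $\beta_1,\dots,\beta_K$ are the effective dimension reduction (edr) directions. Given data $(x_i,y_i)$, $i=1,\dots,n$, SIR estimates them as follows.

1. Put $z_i=\widehat\Sigma^{-1/2}(x_i-\bar x)$, with the sample mean $\bar x$ and the sample covariance matrix $\widehat\Sigma$.
2. Group the observations, in the order of their responses, into $H$ slices of sizes $n_1,\dots,n_H$.
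3. Compute the mean $\widehat m_h$ of the $z_i$ in slice $h$.
4. Take orthonormal eigenvectors $\widehat\eta_1,\dots,\widehat\eta_K$ for the $K$ largest eigenvalues of $\widehat V=\sum_h (n_h/n)\,\widehat m_h\widehat m_h'$.
5. Return the columns of $\widehat B=\widehat\Sigma^{-1/2}[\widehat\eta_1,\dots,\widehat\eta_K]$.

Because the $\widehat\eta_k$ are orthonormal,

$$\widehat B'\widehat\Sigma\widehat B=I_K. \tag{1.1}$$

Gather, Hilker and Becker (1998), referred to below as GHB, prove in their Theorem 2.1 that one outlier can make SIR miss an edr direction. In their Theorem 4.1 they bound the breakdown points of a robust alternative, DAME. These subjects are pursued in Gather, Hilker and Becker (2001, 2002). Genschel (2005, 2018) studies contamination and breakdown of SIR, and Prendergast (2005) derives influence functions. Our comparison of proofs refers to the 1998 report. We know of no simpler proofs in the literature, but we have not had access to the full texts of these later works.

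GHB prove their sensitivity theorem through the eigenvalue problem of SIR. They compute two limits involving the inverse of the corrupted covariance matrix, decompose the scatter over the slices, and show that a rescaled nonsymmetric SIR matrix converges to a nilpotent matrix of rank one. A lemma on eigenvectors near such a limit, stated without proof, then leads to the result.

In discussing the theorem, and again in their Remark 3.4, they explain the effect by the breakdown of $\widehat\Sigma$. We turn that explanation into a proof. It uses nothing about SIR except (1.1), so the slices, the limits of inverses and the eigenvector lemma all drop out.

Section 2 states the sensitivity theorem in the stronger form that this proof gives. Section 3 treats DAME. The proofs are in the Appendix.

## 2 Sensitivity of SIR to a single outlier

Let $\beta=\Sigma\beta_1$ and fix $u\in\mathbb R^d$. Replace $x_1$ by $t\beta+u$, where $t>0$, and keep all other data. Write $\widehat\Sigma_t$ and $\widehat B_t$ for the estimates from this sample. We assume that

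**(P)** the points $x_2,\dots,x_n$ do not lie in a common affine hyperplane.

Equivalently, their scatter matrix $S$ is positive definite. GHB leave this out of the statement of their theorem, but they assume it in Lemma 5.1, on which their proof rests. Remark 2.3 shows that it cannot be omitted. It holds almost surely for independent observations from a density if $n\ge d+2$.

Correlations are taken under the distribution of $x$, with $\widehat B_t$ held fixed. Let $\varrho_{K,t}$ be the smallest canonical correlation between $(\beta_1'x,\dots,\beta_K'x)$ and $\widehat B_t'x$, and let $R_t$ be the multiple correlation of $\beta_1'x$ with $\widehat B_t'x$. The number $\varrho_{K,t}$ is the least multiple correlation with $\widehat B_t'x$ among all nonzero linear combinations of the $\beta_k'x$. Hence

$$0\le\varrho_{K,t}\le R_t. \tag{2.1}$$

**Theorem 2.1** *Assume (P). For each $t>0$ let $\widehat B_t$ be any $d\times K$ matrix with $\widehat B_t'\widehat\Sigma_t\widehat B_t=I_K$, for instance the SIR estimate. There are constants $0<c\le C<\infty$, independent of $t$ and of the choice of $\widehat B_t$, such that*

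$$c\le\det(\widehat B_t'\widehat B_t)\,\bigl(1+t^2R_t^2\bigr)\le C. \tag{2.2}$$

*In particular, if $t_m\to\infty$ and $\det(\widehat B_{t_m}'\widehat B_{t_m})\ge\varepsilon>0$ for all $m$, then*

$$\varrho_{K,t_m}^2\le\frac{C}{\varepsilon\,t_m^2}\longrightarrow0 . \tag{2.3}$$

The convergence in (2.3) is the conclusion of Theorem 2.1 of GHB.

**Remark 2.2**

1. Let $\bar x^*$ be the mean of $x_2,\dots,x_n$, and let $\bar x_1^*$ be the mean of the good points in the outlier's slice. GHB also require that $\bar x^*-\bar x_1^*$ is not a multiple of $\beta$. This condition is not needed.
2. The two bounds in (2.2) explain the determinant condition. It holds for some $\varepsilon>0$ if and only if $R_{t_m}=O(1/t_m)$.
3. The theorem covers every method that selects orthonormal directions from the standardized data of step 1 and transforms them back as in step 5. Examples are the second-moment method of Cook and Weisberg (1991) and principal Hessian directions (Li, 1992).

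**Remark 2.3** Without (P) the conclusion can fail, even under both conditions that GHB state. Take $d=3$, $K=2$, $\Sigma=I_3$, $\beta_1=e_1$ and $\beta_2=u=e_2$, where the $e_j$ are the coordinate vectors. Let the three slices be

$$\{(t,1,0),\,(0,0,\pm1)\},\qquad\{(1,0,1\pm1)\},\qquad\{(2,0,2\pm1)\}.$$

Then $\widehat\Sigma_t$ is nonsingular, and $\bar x^*-\bar x_1^*=(1,0,1)'$ is not a multiple of $\beta$.

For $a=(-1,t,1)'$ the variable $a'x$ takes the value $0$ at the outlier and the values $\pm1$ on each pair. So it has mean zero in each slice, and $e_1'\widehat\Sigma_ta=e_2'\widehat\Sigma_ta=0$. The slice means are not collinear, so $\widehat V$ has rank two, with kernel spanned by $\widehat\Sigma_t^{1/2}a$. Thus $\widehat B_t'\widehat\Sigma_ta=0$. The columns of $\widehat B_t$ therefore span the same plane as $e_1,e_2$, and $\varrho_{2,t}=1$ for all $t$.

By (1.1), $1/\det(\widehat B_t'\widehat B_t)$ is the determinant of the sample covariance matrix of the first two coordinates. Changing $t$ only shears these coordinates, so the determinant is constant.

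## 3 The finite-sample breakdown point of DAME

Consider $H\ge2$ slices of common size $n_S$, so that $n=Hn_S$. For $\alpha\in[1/2,1)$ put

$$q=\lfloor H\alpha\rfloor,\qquad r=\lfloor (n_S+1)/2\rfloor,\qquad m_0=\lfloor (n-d+1)/2\rfloor .$$

Then $1\le q\le H-1$ and $H-q=\lceil H(1-\alpha)\rceil$. DAME makes three changes to SIR.

First, $\widehat\Sigma$ is replaced by an S-estimator $C_1$ tuned to the maximal breakdown point $m_0/n$ (Davies, 1987; Lopuhaä and Rousseeuw, 1991). For $x_1,\dots,x_n$ in general position this means:

**(S)** Over all samples with fewer than $m_0$ replaced observations, $A=C_1^{-1/2}$ stays in a compact set of positive definite matrices.

Second, the centre $\widehat m_h$ of slice $h$ is the $L_1$-median of its points $Ax_i$, that is, the minimizer of $\sum_i\|Ax_i-\mu\|$ over $\mu$. The minimizer is unique unless the points are collinear (Milasevic and Ducharme, 1987). For collinear points we take the usual median on their line, which is the midpoint of the set of minimizers.

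Third, principal components are found by projection pursuit (Li and Chen, 1985), using a variant of the scale estimator of Rousseeuw and Croux (1993). The largest eigenvalue $\lambda_1$ is given by

$$\sqrt{\lambda_1}=\max_{\|a\|=1}\ \bigl\{|a'(\widehat m_h-\widehat m_l)|:h<l\bigr\}_{(k)},\qquad k=\binom{q+1}{2}, \tag{3.1}$$

where $(k)$ denotes the $k$th smallest value. Only differences enter (3.1), so the centring of the data can be ignored.

Breakdown is measured by replacing $m$ of the pairs $(x_i,y_i)$ by arbitrary ones (Donoho and Huber, 1983). Following GHB, let $\varepsilon^\star_{2,+}$ be the least $m/n$ for which $\lambda_1$ is unbounded over such replacements. Let $\varepsilon^\star_{2,-}$ be the least $m/n$ for which $1/\lambda_1$ is unbounded, with $1/0=\infty$. For the latter we need a separation condition:

**(R)** For every partition of $x_1,\dots,x_n$ into $H$ slices of size $n_S$ and every positive definite $A$, the $H$ centres are distinct.

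Condition (R1) of GHB asks for separated centres whenever the smallest eigenvalue of $A$ is at least a fixed positive number. It implies (R) by rescaling $A$. Their condition (R2), used for $n_S=2$, asks for separated centres without standardization. It also implies (R), because midpoints commute with $A$. The next statement therefore contains their Theorem 4.1.

**Theorem 3.1** *Let $x_1,\dots,x_n$ be in general position, and let DAME be applied with $H\ge 2$ slices of size $n_S$.*

1. *If $(H-q)r<m_0$, then $\varepsilon^\star_{2,+}=(H-q)r/n$.*
2. *If $n_S\ge3$, $(q+1)r<m_0$ and (R) holds, then $q/n\le\varepsilon^\star_{2,-}\le(q+1)r/n$.*
3. *If $n_S=2$, $q<m_0$ and (R) holds, then $\varepsilon^\star_{2,-}=q/n$.*

GHB write out a proof of part 1 only. We keep their device of reflecting half of a slice, and the counting of pairs goes back to Rousseeuw and Croux (1993). The simplification here is that a single geometric statement, Lemma A.1, yields the upper and lower bounds in all three parts.

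## Appendix: Proofs

### Proof of Theorem 2.1

For positive semidefinite matrices, or nonnegative numbers, write $M\asymp N$ if $c_1N\le M\le c_2N$ with positive constants independent of $t$ and $\widehat B_t$. Matrices are compared as quadratic forms. This relation is preserved by the map $M\mapsto\widehat B_t'M\widehat B_t$ and by taking determinants. Put $\sigma^2=\beta_1'\Sigma\beta_1$.

For $(b,s)\in\mathbb R^d\times\mathbb R$, let $Q(b,s)$ be the sample variance of the $n$ numbers

$$s+b'u,\quad b'x_2,\quad\dots,\quad b'x_n .$$

This quadratic form does not depend on $t$. It vanishes only if all $n$ numbers are equal, which forces $b=0$ by (P), and then $s=0$. So $Q$ is positive definite, and it lies between two positive multiples of the positive definite form $b'\Sigma b+s^2/\sigma^2$. Since $Q(b,t\,b'\beta)=b'\widehat\Sigma_tb$, we obtain

$$\widehat\Sigma_t\asymp\Sigma+t^2\beta\beta'/\sigma^2 .$$

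Multiplying by $\widehat B_t'$ on the left and by $\widehat B_t$ on the right gives

$$I_K\asymp G+t^2vv',\qquad\text{where } G=\widehat B_t'\Sigma\widehat B_t,\quad v=\widehat B_t'\Sigma\beta_1/\sigma .$$

Here $G$ is the covariance matrix of $\widehat B_t'x$, and it is invertible because $\widehat B_t$ has rank $K$. The vector $v$ is the covariance of $\widehat B_t'x$ with $\beta_1'x/\sigma$, a variable of variance one. Hence $R_t^2=v'G^{-1}v$. Taking determinants, and using $G\asymp\widehat B_t'\widehat B_t$, which follows from $\Sigma\asymp I_d$, we get

$$1\asymp\det(G+t^2vv')=\det(G)\,\bigl(1+t^2v'G^{-1}v\bigr)\asymp\det(\widehat B_t'\widehat B_t)\,\bigl(1+t^2R_t^2\bigr).$$

This is (2.2), and (2.3) follows by (2.1). $\square$

### Proof of Theorem 3.1

**Lemma A.1** *There is $\gamma=\gamma(H,d)>0$ such that the following holds for all $\widehat m_1,\dots,\widehat m_H\in\mathbb R^d$ and $\delta\ge0$, with $\lambda_1$ as in (3.1).*

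*(a) If some $q+1$ of the points have mutual distances at most $\delta$, then $\sqrt{\lambda_1}\le\delta$.*

*(b) If some $H-q+1$ of the points have mutual distances at least $\delta$, then $\sqrt{\lambda_1}\ge\gamma\delta$.*

**Proof.** (a) In every direction, the $q+1$ points supply $k$ differences of size at most $\delta$.

(b) Let $a$ be uniform on the unit sphere. The probability that $|a'w|<2\gamma\|w\|$ is the same for all $w\ne0$ and tends to zero with $\gamma$. Choose $\gamma$ so that it is below $H^{-2}$. By the union bound there is a direction in which the projections of the $H-q+1$ given points are mutually at least $2\gamma\delta$ apart.

Each of the other $q-1$ projections is then at distance less than $\gamma\delta$ from at most one of these. So at most $(q-1)+\binom{q-1}{2}=\binom q2<k$ differences are less than $\gamma\delta$. $\square$

We also use two known properties of the $L_1$-median, and include their proofs.

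*(i) A majority bounds the centre* (cf. Lopuhaä and Rousseeuw, 1991). Suppose that $j>n_S/2$ of the points $z_1,\dots,z_{n_S}$ have norm at most $L$. Their median $\mu$ satisfies

$$0\ge\sum_i\bigl(\|z_i-\mu\|-\|z_i\|\bigr)\ge j(\|\mu\|-2L)-(n_S-j)\|\mu\|\ge\|\mu\|-2n_SL .$$

*(ii) With $r$ replacements a slice can be centred at any $z\in\mathbb R^d$* (GHB). Keep all responses and $\lfloor n_S/2\rfloor$ of the points. Replace the other $r$ points by the reflections of the kept ones in $z$, together with $z$ itself if $n_S$ is odd. Whatever $A$ results, the standardized slice is symmetric about $Az$, so its median is $Az$.

**Proof of Theorem 3.1.** Every sample below has fewer than $m_0$ replacements, so (S) applies.

*Part 1.* Suppose $m<(H-q)r$. However the responses are changed, at most $H-q-1$ slices contain $r$ or more replaced points. In at least $q+1$ slices the original points thus form a strict majority. Their centres are bounded by (S) and (i), and so $\lambda_1$ is bounded by Lemma A.1(a).

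Conversely, use $(H-q)r$ replacements to centre slice $h$ at $hte_1$, for $h=1,\dots,H-q$. The standardized centres are $htAe_1$, and $\|Ae_1\|$ is bounded away from zero by (S). The centre of the untouched slice $H$ stays bounded. The mutual distances of these $H-q+1$ centres tend to infinity with $t$, so $\lambda_1\to\infty$ by Lemma A.1(b).

*Lower bound in parts 2 and 3.* The centre of a fixed slice is continuous in the positive definite matrix $A$. For a collinear slice it equals $A$ times the median of the slice. For any other slice, let $A_j\to A$. The centres are bounded by (i), and each of their accumulation points minimizes the limiting objective, whose minimizer is unique.

There are finitely many partitions, so (R) and the compactness in (S) give a common lower bound $\delta>0$ for the distances between the centres in (R). If $m<q$, at least $H-q+1$ slices consist of original points only, and they can be completed to a partition of the original sample. Lemma A.1(b) gives $\lambda_1\ge\gamma^2\delta^2$. This includes the original sample, where $m=0$.

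*Upper bound in parts 2 and 3.* With $(q+1)r$ replacements, centre $q+1$ slices at the same point $z$. Then $\lambda_1=0$ by Lemma A.1(a). If $n_S=2$, let $z$ be the midpoint of slice $q+1$. That slice needs no change and $r=1$, so $q$ replacements suffice. $\square$

## References

Cook, R. D., Weisberg, S. (1991), "Comment on 'Sliced Inverse Regression for Dimension Reduction'," *Journal of the American Statistical Association*, 86, 328–332.

Davies, P. L. (1987), "Asymptotic Behaviour of S-Estimates of Multivariate Location Parameters and Dispersion Matrices," *The Annals of Statistics*, 15, 1269–1292.

Donoho, D. L., Huber, P. J. (1983), "The Notion of Breakdown Point," in: *A Festschrift for Erich Lehmann*, Wadsworth, Belmont, CA, 157–184.

Gather, U., Hilker, T., Becker, C. (1998), "Robust Sliced Inverse Regression Procedures," *Technical Report*, SFB 475, Universität Dortmund, doi:10.17877/DE290R-5417.

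Gather, U., Hilker, T., Becker, C. (2001), "A Robustified Version of Sliced Inverse Regression," in: *Statistics in Genetics and in the Environmental Sciences*, Birkhäuser, Basel, 147–157.

Gather, U., Hilker, T., Becker, C. (2002), "A Note on Outlier Sensitivity of Sliced Inverse Regression," *Statistics*, 36, 271–281.

Genschel, U. (2005), *Robustness Concepts for Sliced Inverse Regression*, Dissertation, Universität Dortmund.

Genschel, U. (2018), "The Effect of Data Contamination in Sliced Inverse Regression and Finite Sample Breakdown Point," *Sankhyā A*, 80, 28–58.

Li, G., Chen, Z. (1985), "Projection-Pursuit Approach to Robust Dispersion Matrices and Principal Components: Primary Theory and Monte Carlo," *Journal of the American Statistical Association*, 80, 759–766.

Li, K.-C. (1991), "Sliced Inverse Regression for Dimension Reduction (with discussion)," *Journal of the American Statistical Association*, 86, 316–342.

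Li, K.-C. (1992), "On Principal Hessian Directions for Data Visualization and Dimension Reduction: Another Application of Stein's Lemma," *Journal of the American Statistical Association*, 87, 1025–1039.

Lopuhaä, H. P., Rousseeuw, P. J. (1991), "Breakdown Points of Affine Equivariant Estimators of Multivariate Location and Covariance Matrices," *The Annals of Statistics*, 19, 229–248.

Milasevic, P., Ducharme, G. R. (1987), "Uniqueness of the Spatial Median," *The Annals of Statistics*, 15, 1332–1333.

Prendergast, L. A. (2005), "Influence Functions for Sliced Inverse Regression," *Scandinavian Journal of Statistics*, 32, 385–404.

Rousseeuw, P. J., Croux, C. (1993), "Alternatives to the Median Absolute Deviation," *Journal of the American Statistical Association*, 88, 1273–1283.
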